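# Exact finite-size scaling of social learning collectives and the onset of the echo chamber

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model of Mori, Nakayama and Hisakado, in which $N$ agents look for the $M$ good arms of a restless bandit and copy one another with probability $p$. Mean field theory predicts a Yule distribution with exponent $1+\gamma$, and a transition at $\gamma=2$ in the variance of the number $N_1$ of informed agents. We analyze the Markov chain itself. For $M\propto N$ we determine the distribution of the number of agents on an arm up to size $N$, including its cutoff function. We obtain the variance of $N_1$ with its exact constant in both phases and at the critical point. We also find the limit law of $N_1$. It is Gaussian for $\gamma\ge2$. For $\gamma<2$ it is a two-sided stable law on the scale $N^{1/\gamma}$, far below the standard deviation. Finally, the echo chamber is not governed by the proposed size $N_s$, with $\ln N_s\propto 1/(\gamma-1)$. For every $M$, the loss of performance vanishes if and only if $N(1-p)\to\infty$.

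## I. Introduction

Copying is a cheap way to acquire information, but a group in which everybody copies acquires nothing new. This tension appeared in the tournament of Rendell et al. [1], where programs competed on a restless multi-armed bandit (rMAB), a slot machine whose payoffs change at random. Frequent copying was successful there, while populations that only copied performed poorly.

Mori, Nakayama and Hisakado [2] proposed a minimal model of this situation and solved it for one good arm. For many good arms they derived a Yule distribution in a mean field approximation. They argued that $\mathrm{Var}(N_1)/N$ is of order $1$, $\ln N$ or $N^{2-\gamma}$ according as $\gamma>2$, $\gamma=2$ or $\gamma<2$, and supported this by simulations near the critical point. They also associated the echo chamber, in which agents share one arm and perform badly, with sizes below a threshold $N_s$ that is exponential in $1/(\gamma-1)$. Later work on the model [3,4] treats Nash and Pareto equilibria for one good arm. We know of no proof of the predictions for many arms.

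In this paper we prove the predicted orders of the variance and go beyond them in four ways. We find the finite-size cutoff of the Yule distribution (Theorem 1), the constants in the variance (Theorem 2), the limit laws of $N_1$ (Theorem 3), and the true threshold of the echo chamber (Theorem 4). The last result corrects the picture in [2].

The model is related to the processes of Yule and Simon [5], and to the general mechanism by which exponential growth with random resetting produces a power law [6]. Cutoff functions have been studied for growing networks [7]. A recent study of growth with resetting [8] notes that its cutoff lies beyond the self-averaging approximation. The same obstacle arises here: for $\gamma<2$ the variance comes from rare arms that hold a positive fraction of all agents and so alter their own growth rate. We handle these arms with a Lyapunov function whose dissipation can be accounted for exactly. The ingredients are classical: Gamma-ratio martingales for urns and preferential attachment [9], Chebyshev's sum inequality, and Scheffé's argument.

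Section II defines the model, and Sec. III gives relations valid for all $N$ and $M$. Section IV treats the distribution of agents for $N,M\to\infty$. Section V treats the phase transition and the echo chamber, and Sec. VI concludes. The longer estimates are in the appendices.

## II. Model

In each turn one of the $N$ agents is drawn uniformly. If this agent knows no good arm, then with probability $1-p$ it searches, and finds a uniformly chosen good arm with probability $q_I$. With probability $p$ it instead copies a uniformly chosen informed agent, if there is one, and succeeds with probability $q_O$. Afterwards each of the $M$ good arms is independently replaced by a new one with probability $q_C/N$, and its agents become uninformed. We then say that the arm is *emptied*.

We fix $0<q_I<q_O\le1$ and $c=q_C>0$, and take $0<p<1$ and $N$ large. Put
$$A=pq_O,\quad B=(1-p)q_I,\quad \lambda=A+B,\quad \kappa=\lambda+c,$$
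$$h=\frac cN,\quad x=\frac{\lambda}{\kappa},\quad \gamma=\frac{\lambda}{A}>1,\quad r=\frac c\gamma .$$
The value $\gamma=2$ corresponds to $p_c=q_I/(q_I+q_O)$, and $\gamma<2$ to $p>p_c$.

Let $K_m$ be the number of agents on arm $m$. We write $n=N_1=\sum_mK_m$ and $z=n/N$. Let $\rho=\rho(z)=A(1-z)/z$, with $\rho=0$ when $n=0$, so that $\rho(x)=r$. The action of the agent raises at most one coordinate by one, and it raises $K_m$ with probability
$$\frac{\rho K_m}{N}+\frac{(1-z)B}{M}. \tag{1}$$
We call the resulting state $K^+$. The empty state can be reached in one turn from every state. Hence the stationary law is unique, and it is symmetric in the arms. Expectations refer to this law unless stated otherwise.

The emptying step amounts to emptying each arm at rate one for a time $\tau=-\ln(1-h)$. The generator of that process is $\mathcal Df(K)=\sum_j[f(K^{(j)})-f(K)]$, where $K^{(j)}$ is $K$ with its $j$th coordinate set to zero. Let $\bar K$ be its state at an independent uniform time in $[0,\tau]$, starting from $K^+$. Dynkin's formula and stationarity give, for every $f$,
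$$\mathrm E[f(K^+)-f(K)]=-\tau\,\mathrm E\,\mathcal Df(\bar K). \tag{2}$$

## III. Exact relations for finite $N$ and $M$

Let $\xi=n^+-n$, let $D_m$ indicate that arm $m$ is emptied, and put $\vartheta=(1-h)(1-\lambda/N)$. Since $\mathrm E[\xi|K]=\lambda(1-z)-A1_{n=0}$, the value of $n$ after one turn is
$$n'=\vartheta n+(1-h)(\lambda-A1_{n=0})+\Delta,\qquad \Delta=(1-h)(\xi-\mathrm E[\xi|K])-\sum_mK_m^+(D_m-h). \tag{3}$$

**Proposition 1.** *Let $\pi_0=\Pr(n=0)$. For every $M$ and $p$,*
$$\mathrm Ez=\frac{(1-h)(\lambda-A\pi_0)}{c+(1-h)\lambda}, \tag{4}$$
$$(1-\vartheta^2)\mathrm{Var}(n)=hM\,\mathrm EK_1^2+(1-h)^2\,\mathrm E\,\mathrm{Var}(\xi|K)+\varepsilon_N,\qquad 0\le\varepsilon_N\le3N\pi_0, \tag{5}$$
$$\exp\Big(-\frac{NB}{c(1-B)}\Big)\le\pi_0\le\frac{c}{c+(N-c)B}, \tag{6}$$
$$\mathrm E[1/z;\,n\ge1]\le C\ln N, \tag{7}$$
*where $C$ depends only on $c$ and $q_I$.*

For $M=1$, Eq. (4) appears in [2], and the upper bound in (6) is an equality there.

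*Proof.* Take the mean and the variance of (3). The term $\Delta$ has conditional mean zero. Also $\mathrm{Cov}(n,-1_{n=0})=\pi_0\mathrm En$ and $(1-h)\mathrm E(K_m^+)^2=\mathrm EK_m^2$. This gives (4) and (5).

We have $\Pr(n^+=0)=\pi_0(1-B)$, and a nonempty state is wiped out with probability at most $h$. Thus $\pi_0\le\pi_0(1-B)+h[1-\pi_0(1-B)]$, which is the upper bound in (6).

For the lower bound, let $G$ be the number of occupied arms and $g(s)=\mathrm E(1-s)^G$. An action raises $G$ with conditional probability at most $B$, and the emptying step thins $G$ binomially. Hence $g(s)\ge[1-B(1-h)s]\,g((1-h)s)$. Iterating from $s=1$ gives $\pi_0\ge\prod_{i\ge1}[1-B(1-h)^i]$, and the bound follows.

Finally, apply (2) to $f=\ln(n+1)$:
$$\mathrm E\Big[\xi\ln\frac{n+2}{n+1}\Big]=\tau\,\mathrm E\sum_j-\ln\Big(1-\frac{\bar K_j}{\bar n+1}\Big). \tag{8}$$
The sum is at most $\ln(N+1)$, because $-\ln(1-s)$ is superadditive. The left side is at least $(\lambda/3N)\,\mathrm E[1/z-1;n\ge1]$. This proves (7). ∎

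## IV. Distribution of agents for $N,M\to\infty$

Except in Theorem 4, $p$ is now fixed and $M/N\to\beta\in(0,\infty)$. Constants $C$ may depend on $p$ and $\beta$. Put
$$\alpha=\frac{(\gamma-1)x}{\beta},\qquad \omega=\frac{\Gamma(\alpha+\gamma)}{\Gamma(\alpha)},\qquad Y_k=\prod_{j=0}^{k-1}\frac{j+\alpha}{j+\alpha+\gamma}\sim\omega k^{-\gamma}.$$
Then $B(1-x)=r\alpha\beta$, and $Y_k$ is the tail of the Yule distribution found in [2].

The cutoff is set by a single long-lived arm that holds a fraction $y$ of the agents. With $w=e^{ru}$, where $u$ is time in units of $N$ turns, consider
$$rw\frac{dy}{dw}=\rho(z)y,\qquad rw\frac{dz}{dw}=\lambda(1-z)-c(z-y). \tag{9}$$
In the variable $u$ this system is autonomous, and $(0,x)$ is a saddle with eigenvalues $r$ and $-\kappa$. Its unstable manifold gives a unique solution $(y_*,z_*)$ with $y_*(w)\sim w$ and $z_*(w)=x+O(w)$ as $w\to0$.

This solution enters the region $0<y<z$, $x<z<1$. It stays there, because the vector field points inward on $z=x$, $z=1$ and $y=z$, away from the equilibria. So $y_*$ increases strictly. On its limit set $y$ is constant, which forces $z=1$ and then $y=1$. We may therefore define a continuous decreasing function $H$ on $[0,1]$ by
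$$H(y_*(w))=\Big(\frac{y_*(w)}{w}\Big)^{\gamma},\qquad H(0)=1,\quad H(1)=0. \tag{10}$$

**Theorem 1.** *For every $\gamma>1$,*
$$\max_{1\le k\le N}\Big|\frac{\Pr(K_1\ge k)}{Y_k}-H\Big(\frac kN\Big)\Big|\longrightarrow0 .$$

Following one arm along (9) gives a lower bound on the tail. The difficulty is to exclude other ways of becoming large, such as a burst of growth after another large arm has been emptied. We show that the arms following (9) already account for all the dissipation of a Lyapunov function. That function rests on the following inequality.

**Lemma 1.** *Let all sums run over occupied arms. Suppose that $a_m\ge0$ and that $a_m/K_m$ is a nondecreasing function of $K_m$. Then*
$$\sum_ma_m\Big(1-\sum_{j\ne m}\frac{K_j}{n-K_j}\Big)\ge\sum_mR_m,$$
*where*
$$R_m=\sum_{j:K_j<K_m}(a_mK_j-a_jK_m)\Big(\frac1{n-K_m}-\frac1{n-K_j}\Big)\ge0 .$$

*Proof.* This is trivial if at most one arm is occupied. Otherwise write $1=\sum_{j\ne m}K_j/(n-K_m)$ and combine the terms $(m,j)$ and $(j,m)$. This gives equality. Both factors in each term of $R_m$ are nonnegative. ∎

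Let $\psi_q(k)=\Gamma(k+q)/\Gamma(k)$, with $\psi_q(0)=0$. Its forward difference is $\nabla\psi_q(k)=q\Gamma(k+q)/k!$, so $k\nabla\psi_q(k)=q\psi_q(k)$. We have $\psi_q(k)\asymp k^q$. By log-convexity of $\Gamma$, $\psi_q(k)\ge k^q$ for $q\ge1$ and $\psi_q(k)\le k^q$ for $0<q\le1$.

For $1\le q\le\gamma$ and $b=q/\gamma$, put $X_m=\psi_q(K_m)/\psi_b(n)$, with $X_m=0$ on empty arms. Then
$$\mathrm E[X_m^+-X_m|K]=\frac{(1-z)B}{M}\,\frac{\nabla\psi_q(K_m)}{\psi_b(n+1)}. \tag{11}$$
Indeed, for $n\ge1$, copying and the growth of the denominator contribute $Aq$ and $-\lambda b$ times $(1-z)\psi_q(K_m)/[n\psi_b(n+1)]$, and these cancel. The case $n=0$ is immediate.

Write $\hat z=(n+1)/N$ and $\hat Y_k=M^{-1}\#\{m:K_m\ge k\}$. The next lemma is proved in Appendix A.

**Lemma 2.**

(a) *$\mathrm EK_1^q$ is bounded for each $1\le q<\gamma$.*

(b) *$\mathrm E(z-x)^2=O(N^{-\delta_1})$ for some $\delta_1>0$, and $1/\hat z$ is uniformly integrable. In particular $N\pi_0\to0$ and $\mathrm E|\rho-r|\to0$.*

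(c) *$\hat Y_k\to Y_k$ in $L^2$ for each fixed $k$.*

(d) *$S_N:=B\,\mathrm E[(1-z)\hat z^{-1}\nabla\psi_\gamma(K_1)]\to c\beta\omega/x$.*

Define $\theta\in(0,1)$ by $(1+\gamma)^{1-\theta}=2$, and let $\varphi(u)=\int_0^u(1+s)^{-\theta}ds$. For a level $k=k_N$, put
$$u_m=\frac{x\,\psi_\gamma(K_m)}{z\,k^\gamma},\qquad a_m=u_m\varphi'(u_m),\qquad d_m=\varphi(u_m)-a_m+R_m,$$
all taken as zero on empty arms.

**Lemma 3.** *There is a constant $\delta_0>0$ with $d_1\ge\delta_01_{K_1\ge k}$. Moreover,*
$$\limsup k^\gamma\,\mathrm Ed_1(\bar K)\le\omega .$$

*Proof.* At fixed $n$, replacing $K_m=j$ by $j+1$ multiplies $a_m$ by at least $(1+\gamma/j)^{1-\theta}$. This is at least $1+1/j$, since $(1+\gamma s)^{1-\theta}$ is concave in $s$ and equals $1+s$ at $s=0,1$. So Lemma 1 applies. The function $\varphi(u)-u\varphi'(u)$ increases strictly from zero, and $K_1\ge k$ implies $u_1\ge x$. This gives the first claim.

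Let $\Phi=\sum_m\varphi(u_m)$. Jensen's inequality, the bound $\varphi'\le1$, and (11) with $q=\gamma$ give
$$\mathrm E[\Phi(K^+)-\Phi(K)]\le xS_Nk^{-\gamma}.$$
Emptying arm $j\ne m$ multiplies $u_m$ by $n/(n-K_j)$. By concavity it raises $\varphi(u_m)$ by at most $a_mK_j/(n-K_j)$. Lemma 1 then gives $-\mathcal D\Phi\ge\sum_md_m$. By (2), $\tau M\,\mathrm Ed_1(\bar K)\le xS_Nk^{-\gamma}$. Now use $\tau M\to c\beta$ and Lemma 2(d). ∎

Fix $q\in(1,\min(\gamma,2))$, and fix $\delta>0$ with $3\delta<\min(\delta_1,1)$ and $(2+4\delta)/q<2-3\delta$. Call a state *regular* if
$$|z-x|\le N^{-\delta}\quad\text{and}\quad\sum_m\psi_q(K_m)\le N^{1+\delta}.$$
By Lemma 2, the stationary state is regular with probability $1-O(N^{-\delta})$. The next lemma is proved in Appendix B.

**Lemma 4.** *Let $k\to\infty$ with $k/N\to v\in[0,1]$. Let $\ell\to\infty$ with $\ell\le\min(\ln N,\sqrt k)$, and let $t=(N/r)\ln(k/\ell)+O(1)$. Start from regular states with $K_1(0)/\ell\to w\in(0,\infty)$, and condition on arm 1 not being emptied. Then, in probability,*
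$$\frac{K_1(t)}k\to\frac{y_*(vw)}{v},\qquad z(t)\to z_*(vw),\qquad \max_{m\ne1}\frac{K_m(t)}N\to0 .$$
*For $v=0$ the first two limits mean $w$ and $x$.*

*Proof of Theorem 1.* Bounded $k$ is covered by Lemma 2(c). Passing to subsequences, we may assume $k\to\infty$ and $k/N\to v$. Choose $\ell$ and $t$ as in Lemma 4, with $\ell$ growing so slowly that
$$\max_{j\le\ell^2}\mathrm E|\hat Y_j/Y_j-1|\to0. \tag{12}$$
Put $\nu(dw)=\gamma w^{-\gamma-1}dw$. The measures $\ell^\gamma\Pr(K_1/\ell\in dw,\ K\text{ regular})$ then converge weakly to $\omega\nu$ on compact intervals of $(0,\infty)$. Independently of the initial state, arm 1 escapes emptying for $t+1$ turns with probability $(1+o(1))(\ell/k)^\gamma$.

Take $\bar K$ in turn $t+1$. It lies coordinatewise between $K(t+1)$ and $K^+(t)$, so it has the limits in Lemma 4. Suppose that $g_N\ge0$ and that, in the setting of that lemma, $g_N(\bar K)\ge g(w)-o_P(1)$ for all but finitely many $w$. Skorokhod's representation on compact intervals and Fatou's lemma give
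$$\liminf k^\gamma\,\mathrm Eg_N(\bar K)\ge\omega\int g\,d\nu. \tag{13}$$

We now identify the limit of $d_1$. Put
$$U(w)=\frac{x\,(y_*(vw)/v)^\gamma}{z_*(vw)},\qquad s(w)=\frac{y_*(vw)}{z_*(vw)} .$$
Then $u_1\to U$. If $v>0$, then uniformly over occupied $j\neq1$ we have $K_j/n\to0$ and $a_jK_1/K_j\le C(K_j/N)^{\gamma-1}\to0$. Summing over $j$ gives $R_1\to sU\varphi'(U)$. If $v=0$, then $s=0$ and we use only $R_1\ge0$. In both cases $d_1\ge d(w)-o_P(1)$, where
$$d=\varphi(U)-(1-s)U\varphi'(U).$$
Equation (9) gives $wU'=\gamma(1-s)U$. Hence
$$d(w)\,\gamma w^{-\gamma-1}=-\big[w^{-\gamma}\varphi(U(w))\big]' .$$
The bracket tends to $1$ as $w\to0$. It tends to $0$ as $w\to\infty$, since $U\le w^\gamma$ and $\varphi$ is sublinear. Therefore $\int d\,d\nu=1$, which matches the bound in Lemma 3.

The indicator $I=1_{\bar K_1\ge k}$ converges to $1_{y_*(vw)/v>1}$, except for at most one $w$. By (10), this limit has $\nu$-integral $H(v)$. Apply (13) to the nonnegative variables $I$ and $d_1-\delta_0I$:
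$$\liminf k^\gamma\mathrm EI\ge\omega H(v),\qquad \liminf k^\gamma\mathrm E(d_1-\delta_0I)\ge\omega(1-\delta_0H(v)).$$
The second inequality and Lemma 3 give $\limsup k^\gamma\mathrm EI\le\omega H(v)$. Finally, completing the emptying step shows that $(1-h)\mathrm EI\le\Pr(K_1\ge k)\le\mathrm EI$. ∎

## V. Phase transition and echo chamber

The variance follows from Theorem 1 and the identity (5).

**Theorem 2.** *As $N\to\infty$,*
$$\frac{\mathrm{Var}(N_1)}N\sim\begin{cases}\sigma^2:=\dfrac{cx}{2\kappa}\Big(1-cx+\dfrac{2\alpha+\gamma}{\gamma-2}\Big),&p<p_c,\\[3mm] \sigma_c^2\ln N,\quad\text{where }\sigma_c^2:=\dfrac{cx(1+\alpha)}{\kappa},&p=p_c,\\[3mm] \dfrac{c\beta\omega}{\kappa}\Big(\displaystyle\int_0^1v^{1-\gamma}H(v)\,dv\Big)N^{2-\gamma},&p>p_c.\end{cases}$$

*Proof.* We have $N(1-\vartheta^2)\to2\kappa$ and $\lambda(1-x)=cx$. By (5) and Lemma 2(b),
$$\frac{\mathrm{Var}(N_1)}{N}\sim\frac{c\beta\,\mathrm EK_1^2+cx(1-cx)}{2\kappa}.$$
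Theorem 1 gives $\mathrm EK_1^2=\sum_{k=1}^N(2k-1)Y_k[H(k/N)+o(1)]$, with a uniform error term.

- For $\gamma>2$ this tends to the second moment of the Yule distribution, which is $\alpha(2\alpha+\gamma)/[(\gamma-1)(\gamma-2)]$.
- For $\gamma=2$ it is asymptotic to $2\omega\ln N$, and $\beta\omega=x(1+\alpha)$.
- For $\gamma<2$ it is a Riemann sum, asymptotic to $2\omega N^{2-\gamma}\int_0^1v^{1-\gamma}H(v)dv$. ∎

For $p\ge p_c$ the variance overstates the typical fluctuation. The following result is proved in Appendix C.

**Theorem 3.** *The following limits hold in distribution.*

(i) *If $p<p_c$, then $(N_1-Nx)/\sqrt N\to\mathcal N(0,\sigma^2)$.*

(ii) *If $p=p_c$, then $(N_1-Nx)/\sqrt{N\ln N}\to\mathcal N(0,\sigma_c^2/2)$.*

(iii) *If $p>p_c$, then $(N_1-Nx)/N^{1/\gamma}$ converges to the $\gamma$-stable law with characteristic function $s\mapsto\exp\int(e^{isu}-1-isu)\Lambda(du)$. With $\chi=c/(\kappa+r)$, the measure $\Lambda$ is given for $u>0$ by*
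$$\Lambda(u,\infty)=\beta\omega\chi^\gamma u^{-\gamma},\qquad \Lambda(-\infty,-u)=\beta\omega\,\frac r\kappa\,(1-\chi)^\gamma u^{-\gamma}.$$

At $p_c$, exactly half of the variance is due to events of vanishing probability. Above $p_c$ the typical fluctuation $N^{1/\gamma}$ is of smaller order than the standard deviation $N^{(3-\gamma)/2}$. The upper tail of the stable law comes from large arms that are still good. The lower tail comes from large arms that were recently emptied.

We turn to the echo chamber, and let $p$ and $M$ depend on $N$. Following [2], we measure performance by the ratio $\mathrm Ez/x$.

**Theorem 4.** (a) *Let $M$ be arbitrary, and suppose that $N(1-p)q_I/q_C\to\mu\in[0,\infty]$. Then*
$$e^{-\mu}\le\liminf\Big(1-\frac{\mathrm Ez}x\Big)\le\limsup\Big(1-\frac{\mathrm Ez}x\Big)\le\frac1{1+\mu}.$$

(b) *Let $M\ge\beta_0N$ with $\beta_0>0$. There is a constant $C$, independent of $N$, $M$ and $p\in[1/2,1)$, such that*
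$$\mathrm E(z-x)^2+\mathrm E\sum_m\Big(\frac{K_m}N\Big)^2\le C\Big(1-p+\frac{\ln\frac1{1-p}+\ln\ln N}{\ln N}\Big).$$

*Proof.* (a) By (4), $1-\mathrm Ez/x=\pi_0/\gamma+O(1/N)$. If $\mu<\infty$, then $B\to0$ and $\gamma\to1$, and (6) gives the claim. If $\mu=\infty$, then (6) gives $\pi_0\to0$.

(b) Put $\eta=[\ln(1/B)+3\ln\ln N]/\ln N$. We may assume $\eta\le1/2$, since otherwise the bound is trivial. Let $q=1-\eta$, $Q=\sum_m\psi_q(K_m)$ and $L=N^q/\eta$. We apply (2) to $f=\ln(Q+L)$. Each ratio $\psi_q(K_m)/(Q+L)$ is at most $\eta$, so $-\mathcal Df\le1/(1-\eta)$.

An action raises $Q$ by at most one, so $f^+-f\ge(1-\eta)(Q^+-Q)/(Q+L)$. At least half of the arms have $K_m\le2/\beta_0$. Hence $M^{-1}\sum_m\nabla\psi_q(K_m)\ge c_1$ for some $c_1=c_1(\beta_0)>0$. On the event $\mathcal E=\{n\ge L/(c_1B)\}$, Eq. (1) gives
$$\mathrm E[Q^+-Q|K]\ge(1-z)\Big(\frac{qAQ}n+c_1B\Big)\ge\frac{q\rho}N(Q+L).$$
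So (2) yields $\mathrm E[\rho;\mathcal E]\le c(1+C\eta)$. Equivalently,
$$\mathrm E\Big[\frac{1-z}z;\mathcal E\Big]\le\gamma(1+C\eta)\frac{1-x}x .$$

We have $L/(BN)=1/(\eta\ln^3N)$ and $B\ge N^{-1/2}$. Thus (4), (6) and (7) give $\Pr(\mathcal E^c)+|\mathrm Ez-x|\le C\eta$. Now take the expectation over $\mathcal E$ of
$$(z-x)^2\le\frac{(z-x)^2}z=x^2\Big(\frac{1-z}z-\frac{1-x}x\Big)+z-x .$$
We obtain $\mathrm E(z-x)^2\le C(\gamma-1+\eta)$, and $\gamma-1\le2(1-p)$. Finally, (5) gives $\mathrm E\sum_m(K_m/N)^2\le(2\kappa/c)\mathrm{Var}(z)$. ∎

In [2] the echo chamber is defined by $\mathrm Ez/x<0.9$. By (a), for large $N$ it occurs if $\mu<\ln10$ and does not occur if $\mu>9$, whatever the number of arms. The relevant size is therefore of order $1/(1-p)$.

The size $N_s$ marks the point where a truncated Yule distribution captures most of its mean, which is a far stronger requirement. Take $q_I=0.5$, $q_O=1$, $q_C=0.1$ and $p=0.99$. The criterion $N_s^{1-\gamma}=0.1$ gives $N_s=10^{198}$. Equations (4) and (6) show that $N=200$ already keeps the loss below 10%.

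Nor does $N<N_s$ force the agents onto one arm. Take $1-p=(\ln N)^{-2}$ and $M\propto N$. Then $N_s$ exceeds every power of $N$. Yet by (b), $N_1/N-x$ and $\max_mK_m/N$ both tend to zero in probability.

## VI. Conclusions

We have obtained the following results for the stationary state of the model.

1. **Distribution of agents.** The tail of the number of agents on an arm is the Yule tail multiplied by $H(k/N)+o(1)$, uniformly in $k$. The function $H$ is determined by the planar system (9).
2. **Variance.** The three orders predicted in [2] are correct, and Theorem 2 gives their constants.
3. **Fluctuations.** At $p_c$ the limit law of $N_1$ changes from Gaussian to $\gamma$-stable.
4. **Echo chamber.** The ratio $\mathrm Ez/x$ tends to one exactly when $N(1-p)\to\infty$, and to zero exactly when $N(1-p)\to0$. If $M\propto N$, $p\to1$ and $1-p=N^{-o(1)}$, then no arm holds a positive fraction of the agents.

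Two questions remain open. For $1-p=N^{-a}$ with $0<a<1$ there is no loss of mean performance, but we have not decided whether $N_1/N$ concentrates. For $0<\mu<\infty$ and many arms, we have bounded the limiting loss but have not computed it.

## Appendix A: Proof of Lemma 2

Given $K$, we have $\bar K=K$ with probability at least $(1-\lambda)(1-h)^M$. Given $\bar K$, the turn ends in $\bar K$ with probability at least $(1-h)^M$. So for every $g\ge0$, $\mathrm Eg(K)$ and $\mathrm Eg(\bar K)$ agree up to a constant factor.

**A weighted moment bound.** Let $1\le q<\gamma$, $b=q/\gamma$ and $F=\sum_mX_m$. Emptying arm $j\ne m$ multiplies a nonzero $X_m$ by
$$\prod_{i=n-K_j}^{n-1}\Big(1+\frac bi\Big)\le1+\frac{bK_j}{n-K_j}.$$
The inequality holds because the product is convex in $b$, with equality at $b=0,1$. Lemma 1 with $a_m=X_m$ gives $-\mathcal DF\ge(1-b)F$.

For each $\epsilon>0$ we have $\nabla\psi_q\le\epsilon\psi_q+C_\epsilon$. Hence (2) and (11) give
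$$\tau(1-b)\,\mathrm EF(\bar K)\le\frac\epsilon M\,\mathrm EF(K)+C_\epsilon\,\mathrm E(n+1)^{-b}.$$
For small $\epsilon$ the first term on the right is absorbed by the left side. Therefore
$$\mathrm E[\hat z^{-b}K_1^q]\le C\,\mathrm E\hat z^{-b}. \tag{A1}$$

**Parts (a) and (b).** By (6) and (7), $\mathrm E\hat z^{-1}\le C\ln N$. Take $1<q<\min(\gamma,2)$ and use $K_1^2\le N^{2-q}K_1^q$. Then (A1) and (4)–(6) give
$$\mathrm E\sum_m(K_m/N)^2+\mathrm E(z-x)^2\le CN^{1-q}\ln N .$$
Separating the event $z<x/2$ gives the same bound for $\mathrm E\sum_mK_m^2/(n+1)^2$. It then also holds with $\bar K$ in place of $K$.

In (8), use $-\ln(1-s)\le s+Cs^2\ln N$ for $0\le s\le N/(N+1)$. This shows that the variable
$$W=N\,\mathrm E[\xi|K]\ln\frac{n+2}{n+1}$$
satisfies $\limsup\mathrm EW\le c$. Also $W\ge0$, and $W\to\lambda(1-x)/x=c$ in probability. Hence $W\to c$ in $L^1$. Since $\hat z^{-1}\le C(1+W)$, part (b) follows. Part (a) then follows from (A1).

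**Part (c).** Let $J$ be the change of $\hat Y_k$ in one turn. Then $\mathrm EJ^2=O(N^{-2})$. By (1) and part (b),
$$N\,\mathrm E[J|K]=r(k-1+\alpha)(\hat Y_{k-1}-\hat Y_k)-c\hat Y_k+o_{L^1}(1).$$
The main term vanishes when $\hat Y$ is replaced by $Y$. Stationarity of $(\hat Y_k-Y_k)^2$ gives $N\,\mathrm E[(\hat Y_k-Y_k)J]\to0$. Thus
$$\mathrm E(\hat Y_k-Y_k)^2\le\mathrm E|\hat Y_{k-1}-Y_{k-1}|+o(1).$$
Induction from $\hat Y_0=Y_0=1$ proves (c).

**Part (d).** By symmetry, $\mathrm E[\hat z^{-2}K_1]\le C\,\mathrm E\hat z^{-1}\le C$. Hölder's inequality between this bound and (A1) shows that $\mathrm E[\hat z^{-1}K_1^{1+(q-1)/(2-b)}]$ is bounded. For $q$ near $\gamma$ the exponent of $K_1$ exceeds $\gamma-1$. Together with (b), this makes $\hat z^{-1}\nabla\psi_\gamma(K_1)$ uniformly integrable. Therefore
$$S_N\to\frac{r\alpha\beta}{x}\sum_{j\ge0}(Y_j-Y_{j+1})\nabla\psi_\gamma(j).$$
From $(j+\alpha)(Y_j-Y_{j+1})=\gamma Y_{j+1}$ we get
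$$\alpha(Y_j-Y_{j+1})\nabla\psi_\gamma(j)=\gamma\,[Y_{j+1}\psi_\gamma(j+1)-Y_j\psi_\gamma(j)].$$
The sum thus telescopes to $\gamma\omega/\alpha$, which proves (d). ∎

## Appendix B: Proof of Lemma 4

**Growth of one arm.** Consider an arm that starts with $j\ge1$ agents and is not emptied. Put $\Pi_i=\prod_{l<i}(1+\rho_l/N)$ and $V_i=K_m(i)/\Pi_i$. The probability (1) equals $(\rho/N)(K_m+Bn/(AM))$, and $Bn/(AM)\le C$.

So the increment of $V_i$ has conditional mean between $0$ and $C(\Pi_i^{-1}-\Pi_{i+1}^{-1})$. Its conditional variance is at most $(V_i+C)(\Pi_i^{-1}-\Pi_{i+1}^{-1})$. These differences sum to at most one. Stopping when $V_i>2j$ and applying Doob's inequality, we get
$$\sup_i|K_m(i)/\Pi_i-j|=O_P(\sqrt j)\qquad(j\to\infty). \tag{B1}$$

**The other arms.** Put $Q_i=\sum_{m\ne1}\psi_q(K_m(i))$ and $y_i=K_1(i)/N$. Let $i_*$ be the first turn at which $z_i<x-N^{-\delta/2}$ or $Q_i>N^{1+2\delta}$.

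Before $i_*$ we have $q\rho_i\le c$ for large $N$, since $qr<c$. Also $\sum_m\nabla\psi_q(K_m)\le CN$, since $q<2$. So the conditional drift of $Q_i$ is at most $C$. As $t=O(N\ln N)$, the maximal inequality for nonnegative supermartingales gives $\Pr(Q_{t\wedge i_*}>N^{1+2\delta})\to0$.

Because arm 1 is not emptied, (3) becomes
$$z_{i+1}-x=\vartheta(z_i-x)+hy_i+\Delta_i/N+O(N^{-2}),$$
where the term $m=1$ is omitted from $\Delta_i$. Before $i_*$ we have $\sum_{m\ne1}K_m^2\le Q_i^{2/q}$. The conditional variances of the $\Delta_i$ therefore sum to at most $C(N+N^{(2+4\delta)/q})\ln N\le N^{2-3\delta}$.

By Doob's inequality and summation by parts, with probability tending to one,
$$z_i-x=h\sum_{j<i}\vartheta^{i-1-j}y_j+O(N^{-\delta})\qquad\text{for all }i\le t\wedge i_*. \tag{B2}$$
In particular $z_i\ge x-CN^{-\delta}$. Hence $i_*>t$ with probability tending to one, and then $\max_{m\ne1}K_m(t)\le N^{(1+2\delta)/q}=o(N)$.

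**Comparison with (9).** Put $w_i=y_0e^{ri/N}$. Then $w_t\to vw$, $Nw_t/k\to w$, and $N^{-1}\sum_{i\le t}w_i\le C$. By (B1), uniformly in $i\le t$,
$$\frac{y_i}{w_i}=(1+o_P(1))\exp\Big(\frac1N\sum_{j<i}[\rho(z_j)-r]\Big). \tag{B3}$$
The exponent is at most $CN^{-\delta}\ln N$.

The sequence $(y_*(w_i),z_*(w_i))$ also satisfies (B2) and (B3), because the errors from discretizing (9) and starting at $w_0$ are $O(N^{-1}\ln N)$. Put $e_i=|y_i-y_*(w_i)|/w_i$. Subtracting the two versions of (B2) and summing gives
$$\frac1N\sum_{j<i}|z_j-z_*(w_j)|\le\frac CN\sum_{j<i}w_je_j+o(1).$$
Since $\rho$ is Lipschitz on $[x/2,1]$, (B3) now yields $e_i\le o_P(1)+(C/N)\sum_{j<i}w_je_j$. Gronwall's inequality gives $\max_{i\le t}e_i\to0$ in probability. This proves the limit for $K_1(t)$, and (B2) proves the limit for $z(t)$. ∎

## Appendix C: Proof of Theorem 3

**Counts of large arms.** Let $k\to\infty$ with $k=o(N)$, and choose $\ell$ and $t$ as in the proof of Theorem 1. For $w>0$, consider the events
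$$\{K_1(t)\ge wk\}\qquad\text{and}\qquad\{K_1(0)\ge w\ell,\ \text{arm 1 is not emptied by turn }t\}.$$
Each has probability $(\omega w^{-\gamma}+o(1))k^{-\gamma}$, by Theorem 1 and (12). So does their intersection, by the argument for (13). Their symmetric difference thus has probability $o(k^{-\gamma})$.

Up to $o(Nk^{-\gamma})$ arms in expectation, the arms with $K_m(t)\ge wk$ are therefore obtained by independent thinning of the arms with $K_m(0)\ge w\ell$. The retention probability is $(1-h)^t\sim(\ell/k)^\gamma$. By (12), Chebyshev's inequality and the Poisson limit theorem give two facts.

- **(F1)** $\hat Y_k/Y_k\to1$ in $L^1$ whenever $k=o(N^{1/\gamma})$.
- **(F2)** The points $K_m/N^{1/\gamma}$ converge on $(0,\infty]$ to a Poisson process of intensity $\beta\omega\nu$.

For $k\ge1$ we have $\Pr(K_m^+\ge k)=\Pr(K_m\ge k)/(1-h)$, and $K^+\ge K$. So these facts and Theorem 1 also hold for $K^+$.

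Iterate (3) in the two-sided stationary chain. Since $N\pi_0\to0$,
$$n(0)-\mathrm En=\sum_{i\ge0}\vartheta^i\Delta_{-i-1}+o_{L^1}(1),\qquad \mathrm En=Nx+O(1). \tag{C1}$$
We split each $\Delta$ into $M+1$ successive martingale differences, one for the action and one for each arm. The action terms contribute $O(\sqrt N)$ in $L^2$. Theorem 1 gives $\Pr(K_1^+\ge k)\le Ck^{-\gamma}$. Hence the arm terms with $K_m^+>k$ contribute $O(Nk^{1-\gamma})$ in $L^1$.

We use the martingale central limit theorem [10]. It states that the row sums of a square-integrable martingale difference array converge to $\mathcal N(0,s^2)$ if the sum of conditional variances tends in probability to the constant $s^2$ and the Lindeberg condition holds. The terms of (C1) with $i>N^2$ are negligible, so it applies to our sums.

**(i)** By Lemma 2(a) and (c), $M^{-1}\sum_m(K_m^+)^2$ converges in $L^1$ to the Yule second moment. By stationarity, the conditional variances in (C1), summed and divided by $N$, tend to $\sigma^2$ in $L^1$. The expected Lindeberg sum is at most $C\,\mathrm E[(K_1^+)^2;K_1^+>\epsilon\sqrt N]$, which tends to zero.

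**(ii)** Take $k=\lfloor\sqrt N(\ln N)^{1/4}\rfloor$. The action terms and the terms with $K_m^+>k$ contribute $o_P(\sqrt{N\ln N})$. The remaining differences are bounded by $k=o(\sqrt{N\ln N})$, so the Lindeberg condition holds. Moreover,
$$\frac1M\sum_mK_m^21_{K_m\le k}=\sum_{j=1}^k(2j-1)\hat Y_j-k^2\hat Y_{k+1}=(\omega+o_{L^1}(1))\ln N,$$
and likewise for $K^+$. Here (F1) applies uniformly for $j\le\sqrt N/\ln N$, and the other terms have mean $O(\ln\ln N)$. The limiting variance is $c\beta\omega/(2\kappa)=\sigma_c^2/2$.

**(iii)** Put $k=N^{1/\gamma}$. For $a>0$, the arm terms with $K_m^+\le ak$ contribute $O(a^{1-\gamma/2}k)$ in $L^2$. Taking $a=1$ gives $\mathrm E|n-\mathrm En|\le Ck$. If we iterate (3) only over the turns $0\le i<TN$, for an integer $T$, the initial term is therefore $O(e^{-\kappa T}k)$ in $L^1$.

Fix $\eta>0$. At turn $i$, call an arm *marked* if $K_m(0)>\eta k$ and it has not yet been emptied. Call it *large* if $K_m^+(i)>\eta ke^{ri/N}$.

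By (F2) and Theorem 1, the initial number of marked arms converges in law and in mean, so it is uniformly integrable. Lemma 2(b) and stationarity give $\max_{i\le TN}|\ln\Pi_i-ri/N|\to0$ in probability. By (B1), all marked arms then satisfy
$$K_m(i)=(1+o_P(1))K_m(0)e^{ri/N}, \tag{C2}$$
uniformly in $i\le TN$. So the expected number of marked arms that are not large tends to zero.

The expected numbers of marked arms and of large arms both equal $\beta\omega\eta^{-\gamma}e^{-ci/N}+o(1)$. Hence the expected number of large unmarked arms also tends to zero, uniformly in $i\le TN$. For each $a>0$ their expected total size is at most $ak\cdot o(1)+Ca^{1-\gamma}k$. They therefore contribute $o(k)$ in $L^1$. The other unmarked arms contribute $O((\eta e^{rT})^{1-\gamma/2}k)$ in $L^2$.

By (F2) and (C2), the contribution of the marked arms, divided by $k$, converges in law to $\sum_{w_j>\eta}w_jg_T(\zeta_j)$. Here the $w_j$ form the Poisson process of (F2), the $\zeta_j$ are independent exponential times of rate $c$, and
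$$g_T(\zeta)=c\int_0^{T\wedge\zeta}e^{rs-\kappa(T-s)}ds-e^{r\zeta-\kappa(T-\zeta)}1_{\zeta\le T}.$$
The variable $g_T(\zeta)$ is bounded and has mean zero. As $\eta\to0$, the exponential formula for Poisson processes shows that the sum converges to a centered $\gamma$-stable law. Its Lévy measure has upper and lower tails $\beta\omega\,\mathrm E(g_T)_\pm^\gamma\,u^{-\gamma}$.

For $\zeta>T$ we have $g_T=\chi(e^{rT}-e^{-\kappa T})$. For $\zeta\le T$ we have $g_T=-(1-\chi)e^{r\zeta-\kappa(T-\zeta)}-\chi e^{-\kappa T}$. Since $r\gamma=c$,
$$\mathrm E(g_T)_+^\gamma\to\chi^\gamma,\qquad \mathrm E(g_T)_-^\gamma\to\frac r\kappa(1-\chi)^\gamma\qquad(T\to\infty).$$
Letting $N\to\infty$, then $\eta\to0$, and then $T\to\infty$ proves (iii). ∎
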